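# How Large a Sparsity Pattern Must 1-Norm Minimization Recover?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for sparse recovery usually require a dictionary that is incoherent, nearly isometric on sparse vectors, or random. We determine how much $\ell_1$-minimization recovers without any such hypothesis. Let $\lambda=\min\{\log(2n/m),\sqrt m\}$. We prove that every $m\times n$ dictionary of rank $m$, outside an explicit set of measure zero, recovers all signals on at least $2^{cm/\lambda}$ supports, and that one of these supports has at least $cm/\lambda^2$ elements. Both bounds are optimal up to the absolute constant $c$, for all $m\le n$. The exceptional dictionaries satisfy the same bounds, except that the minimizer need not be unique. In particular, bounded redundancy alone forces a recoverable support of linear size. The proof rests on sharp topological counterparts of the Sauer–Shelah and Pajor inequalities. As a byproduct, every $m$-dimensional normed space whose unit ball has at most $2n$ vertices contains an isometric copy of $\ell_1^k$ with $k\ge cm/\lambda^2$.

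## I. Introduction

A standard way to reconstruct a signal $\bar x\in\mathbb R^n$ from measurements $\Phi\bar x$, where $\Phi\in\mathbb R^{m\times n}$, is to solve
$$\min_{\Phi x=\Phi\bar x}\|x\|_1.\tag{1}$$
For a Gaussian dictionary, this succeeds with high probability on all supports of size up to a constant times $m/\log(2n/m)$ [2]. Guarantees for most supports are known for incoherent dictionaries with random signs [3] and for randomly subsampled unitary matrices [4]. In many applications, however, the dictionary is dictated by the problem and has none of these properties.

Kaba, Zhao, Vidal, Robinson and Mallada [1] proposed to study an arbitrary dictionary through the family of all supports on which (1) always succeeds. They named this family the *maximum abstract simplicial complex* (MASC), denoted $\mathcal T_{\max}(\Phi)$. They characterized its members and described it for incidence matrices and certain partial Fourier matrices. Their characterization does not tell us how large the MASC of a general dictionary is, or even whether it contains a pair of columns.

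For graphs there is a classical answer. A shortest edge set with prescribed degree parities uses at most half the length of each cycle. Up to ties, this gives a connected graph on $m+1$ vertices a recoverable support of size at least $m/2$; see [5], [6]. For general matrices, selection theorems of Elton type [7], [8] find many columns that span $\ell_1^k$ up to some distortion. They do not imply exact recovery, which requires distortion exactly one.

The closest result we know comes from topology. Frick, Hosseini, Myzelev, Narnapatti and Vasileuski [9] extended the Figiel–Lindenstrauss–Milman inequality [10] to complexes with a free involution. They deduced that triangulations of $\mathbb{RP}^d$ have $e^{\Omega(\sqrt d)}$ vertices. In our language, a generic dictionary with $n\le e^{c\sqrt m}$ recovers some support of size two. Combining their inequality with the disambiguation theorem of [11] would give a support of size of order $m/\log^3 n$.

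The question we settle is this: *how small can the MASC of an $m\times n$ dictionary be?* Throughout, we write
$$\lambda=\lambda(m,n):=\min\{\log(2n/m),\sqrt m\}.$$
Our contributions are the following.

1. We identify the MASC with the family of sets shattered by a symmetric complex of sign vectors (§III). We then bound the genus of any such complex in terms of its largest shattered set (§IV-B), and in terms of the number of its shattered sets (§IV-C).

2. We prove that every dictionary without ties in the nullspace condition satisfies
$$\log|\mathcal T_{\max}(\Phi)|\ge c\,\frac m\lambda,\qquad \max_{S\in\mathcal T_{\max}(\Phi)}|S|\ge c\,\frac m{\lambda^2}.$$
If uniqueness of the minimizer is waived, the bounds hold for every dictionary (§V-A).

3. For all $m\le n$, we construct an open set of dictionaries that attain both bounds up to constants (§V-B). Thus, for $n\le 2^{\sqrt m}$, the best support of the worst dictionary is exactly one logarithmic factor below the Gaussian sparsity level.

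4. We derive sharp isometric selection theorems for symmetric polytopes and for sections of the cube (§VI).

## II. Preliminaries

### A. Notation

We write $[n]=\{1,\dots,n\}$. The unit $\ell_p$-ball and sphere of $\mathbb R^n$ are $\mathbb B_p^n$ and $\mathbb S_p^{n-1}$. For $S\subseteq[n]$, the restriction of $x$ to $S$ is $x_S$, while $\Pr_S(x)\in\mathbb R^n$ is obtained by setting the other entries to zero. The support of $x$ is $\operatorname{Supp}(x)$ and its size is $\|x\|_0$. A *sign vector* is an element of $\{0,1,-1\}^n$, and $\operatorname{sgn}(x)$ is the sign vector of $x$.

An *abstract simplicial complex* (ASC) is a nonempty family $\mathcal T$ of subsets of $[n]$ that is closed under taking subsets. The size of its largest member is $\kappa(\mathcal T)$.

A *dictionary* is a real $m\times n$ matrix of rank $m\ge1$. The rank condition costs nothing, since redundant rows can be deleted. We use $\log$ for base two and $\ln$ for the natural logarithm. The letters $c,C$ denote positive absolute constants.

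### B. Sparse Recovery and Ties

By [1, Thm. 3] and the discussion following it, every $\bar x$ supported in $S$ is the unique solution of (1) exactly when $S$ belongs to
$$\mathcal T_{\max}(\Phi)=\{S:\|\eta_S\|_1<\|\eta_{S^c}\|_1\ \text{ for all }\eta\in\operatorname{Null}(\Phi)\setminus\{0\}\}.$$
It suffices to test the *vectors of minimal support*, meaning the nonzero null vectors whose supports are minimal under inclusion [1, Prop. 4]. Up to scaling there are finitely many of them. We also use the larger ASC
$$\overline{\mathcal T}(\Phi):=\{S:\|\eta_S\|_1\le\|\eta_{S^c}\|_1\ \text{ for all }\eta\in\operatorname{Null}(\Phi)\}.$$

Call $\bar x$ *optimal* if it is a solution of (1), not necessarily the only one. By linear programming duality, $\bar x$ is optimal if and only if some $y\in\mathbb R^m$ satisfies
$$\|\Phi^Ty\|_\infty\le1,\qquad(\Phi^Ty)_j=\operatorname{sgn}(\bar x_j)\quad\text{for }j\in\operatorname{Supp}(\bar x).\tag{2}$$

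**Lemma 1.** *The following are equivalent: (a) $S\in\overline{\mathcal T}(\Phi)$; (b) every vector supported in $S$ is optimal; (c) every sign vector with support $S$ is optimal.*

*Proof.* If $x$ is supported in $S$, then $\|x+\eta\|_1\ge\|x\|_1-\|\eta_S\|_1+\|\eta_{S^c}\|_1$. Hence (a) implies (b), which clearly implies (c).

Assume (c) and let $\eta\in\operatorname{Null}(\Phi)$. Choose a sign vector $\sigma$ with support $S$ such that $\sigma_j\eta_j=-|\eta_j|$ on $S$. For small $\delta>0$,
$$0\le\|\sigma+\delta\eta\|_1-\|\sigma\|_1=\delta\left(\|\eta_{S^c}\|_1-\|\eta_S\|_1\right),$$
which gives (a). ∎

**Definition 1 (Tie-free dictionary).** A dictionary is *tie-free* if $\|z_S\|_1\ne\|z_{S^c}\|_1$ for every $S\subseteq[n]$ and every vector $z$ of minimal support.

**Lemma 2.** *Let $\Phi$ be a dictionary.*

*(i) For almost every positive diagonal matrix $D$, the dictionary $\Phi D$ is tie-free. Consequently, almost every dictionary is tie-free.*

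*(ii) If $\Phi$ is tie-free, then $\overline{\mathcal T}(\Phi)=\mathcal T_{\max}(\Phi)$, and (1) has a unique solution for every $\bar x$.*

*(iii) Every $\Phi'$ sufficiently close to $\Phi$ satisfies $\overline{\mathcal T}(\Phi')\subseteq\overline{\mathcal T}(\Phi)$.*

*Proof.* (i) The vectors of minimal support for $\Phi D$ are the vectors $D^{-1}z$, where $z$ has minimal support for $\Phi$. A tie is therefore one of finitely many nontrivial linear equations in the numbers $1/D_{jj}$. The second assertion follows by Fubini's theorem.

(ii) The two complexes agree because it suffices to test vectors of minimal support. Suppose that $x'\ne x''$ both solve (1). Their midpoint $x$ is then a solution, and $x'$ and $x''$ have opposite signs in no coordinate. Hence $\operatorname{Supp}(x)$ contains $\operatorname{Supp}(x'-x'')$, and so it contains the support of some vector $z$ of minimal support. Near $\delta=0$, the function $\delta\mapsto\|x+\delta z\|_1$ is affine and has a minimum at zero. Its slope $\sum_j\operatorname{sgn}(x_j)z_j$ must vanish. This is a tie for $S=\{j:x_jz_j>0\}$.

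(iii) For each $S\notin\overline{\mathcal T}(\Phi)$, fix a null vector with $\|\eta_S\|_1>\|\eta_{S^c}\|_1$. Since $\Phi$ has full row rank, the orthogonal projection of $\eta$ onto $\operatorname{Null}(\Phi')$ depends continuously on $\Phi'$ near $\Phi$. The strict inequality therefore persists. ∎

Ties cannot be ignored if uniqueness is required.

**Example 1.** Take the incidence matrix of the complete bipartite graph $K_{2,m-1}$, with $m\ge3$, and delete one row. The result has rank $m$ and $n=2m-2$ columns. Any two edges lie on a common cycle of length four. By [1, Cor. 1], the MASC contains no pair.

### C. The Genus of a Symmetric Set

Let $X=-X$ be a compact subset of $\mathbb R^n\setminus\{0\}$. Its *Krasnoselskii genus* $g(X)$ is the least $d$ for which there is a continuous odd map $X\to\mathbb R^d\setminus\{0\}$, with $g(\emptyset)=0$. We use three standard facts [12, Ch. 7].

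- **(G1)** If there is a continuous odd map $X\to Y$, then $g(X)\le g(Y)$.
- **(G2)** $g(X\cup Y)\le g(X)+g(Y)$.
- **(G3)** $g(\mathbb S_2^{m-1})=m$. This is the Borsuk–Ulam theorem.

## III. Sparsity Patterns as Shattered Sets

In this section we isolate the one property of (1) that our lower bounds use, namely that its solutions form a set of large genus.

### A. The Sign Complex of a Dictionary

**Definition 2 (Sign complex).** A *sign complex* on $[n]$ is a set $\Sigma$ of sign vectors that contains a nonzero vector and is closed under negation and under all the maps $\Pr_S$. Its *realization* is the compact symmetric set
$$X(\Sigma):=\{x\in\mathbb S_1^{n-1}:\operatorname{sgn}(x)\in\Sigma\}.$$
A set $S$ is *shattered* if $\Sigma$ contains all $2^{|S|}$ sign vectors with support $S$. The shattered sets form an ASC, denoted $\operatorname{Sh}(\Sigma)$.

By symmetry, $\{j\}$ is shattered whenever $j$ lies in the support of a member of $\Sigma$. In particular, $\kappa(\operatorname{Sh}(\Sigma))\ge1$.

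**Proposition 1.** *Let $\Phi\in\mathbb R^{m\times n}$ be tie-free, and let $\Sigma$ be the set of its optimal sign vectors. Then $\Sigma$ is a sign complex, $\operatorname{Sh}(\Sigma)=\mathcal T_{\max}(\Phi)$, and $g(X(\Sigma))\ge m$.*

*Proof.* By (2), optimality depends only on the sign vector, and it is preserved by negation and by each $\Pr_S$. The identity $\operatorname{Sh}(\Sigma)=\mathcal T_{\max}(\Phi)$ follows from Lem. 1 and Lem. 2(ii).

For $b\in\mathbb R^m$, let $x(b)$ be the unique minimizer of $\|x\|_1$ subject to $\Phi x=b$. This map is odd and vanishes only at zero, so $\Sigma$ contains a nonzero vector. The function $b\mapsto\|x(b)\|_1$ is a norm, hence continuous. If $b_i\to b$, the sequence $x(b_i)$ is therefore bounded, and each of its limit points is a minimizer for $b$. By uniqueness, $x(b_i)\to x(b)$.

Thus $b\mapsto x(b)/\|x(b)\|_1$ is a continuous odd map from $\mathbb S_2^{m-1}$ to $X(\Sigma)$. Apply (G1) and (G3). ∎

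### B. Reduction to Flat Vectors

For an integer $1\le w\le n$, define
$$X_w(\Sigma):=\{x\in X(\Sigma):\|x\|_\infty\le1/w\}.$$
Passing to this subset is what will produce $\log(2n/m)$ instead of $\log n$.

**Lemma 3.** *We have $g(X(\Sigma))\le w+g(X_w(\Sigma))$.*

*Proof.* For $x\in X(\Sigma)$, let $a(x)$ be the $w$-th largest of the numbers $|x_j|$. When $a(x)>0$, put
$$\tilde x_j=\operatorname{sgn}(x_j)\min\{|x_j|,a(x)\},\qquad F(x)=\tilde x/\|\tilde x\|_1.$$
Since $\|\tilde x\|_1\ge wa(x)$ and no sign has changed, $F(x)\in X_w(\Sigma)$.

Let $d=g(X_w(\Sigma))$, and let $\psi:X_w(\Sigma)\to\mathbb R^d\setminus\{0\}$ be continuous and odd. Let $V\in\mathbb R^{w\times n}$ be a Vandermonde matrix with distinct nodes. Consider the odd map
$$x\mapsto\big(Vx,\ a(x)\,\psi(F(x))\big)\in\mathbb R^{w+d},$$
whose second component is defined to be zero when $a(x)=0$. It is continuous because $\psi$ is bounded. If $a(x)>0$, the second component is nonzero. If $a(x)=0$, then $0<\|x\|_0<w$, so $Vx\ne0$. ∎

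## IV. Bounds on the Genus of a Sign Complex

The Sauer–Shelah and Pajor inequalities [13] say that a large family of binary vectors shatters a large set, and shatters many sets. We prove analogues in which genus takes the place of cardinality. We first show that a set has small genus if each of its points correlates with one of a few test vectors. We then construct test vectors from each of the two hypotheses on shattering.

### A. Bound in Terms of Test Vectors

The idea of bounding Morse indices by the trace of a Hessian is due to Frick et al. [9]. We need a version that allows weak correlation and depends on the sparsity of the test vectors rather than on $n$. We obtain it using the hyperbolic entropy of [14].

**Proposition 2.** *Let $\mathcal H\subset[-1,1]^n$ consist of $N\ge1$ vectors, each with at most $u$ nonzero entries. Let $u,w\ge1$ and $\gamma>0$, and put*
$$Y=\Big\{x\in\mathbb B_1^n:\ \|x\|_\infty\le1/w,\ \ \max_{h\in\mathcal H}|\langle h,x\rangle|\ge\gamma\Big\}.$$
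*Then*
$$g(Y)\le1+36\,\gamma^{-2}\ln(2N)\ln(1+2u/w).$$

*Proof.* We place $Y$ inside a sublevel set of an even function whose Hessian has few negative eigenvalues. Set
$$\alpha=3\gamma^{-1}\ln(1+2u/w),\qquad\beta=3\gamma^{-1}\ln(2N).$$

*Step 1: the function.* Let $\varphi(s)=\int_0^s\operatorname{arsinh}(uv)\,dv$. This function is smooth and even, and
$$0\le\varphi(s)\le|s|\ln(1+2u|s|),\qquad\varphi''(s)=(s^2+u^{-2})^{-1/2}.$$
Next define
$$P(x)=\frac1\beta\ln\Big(\frac1N\sum_{h\in\mathcal H}\cosh(\beta\langle h,x\rangle)\Big),$$
so that $\max_h|\langle h,x\rangle|-\gamma/3\le P(x)\le\|x\|_1$.

Let $\rho(x)=\sum_j(x_j^2+n^{-2})^{1/2}$. It is smooth and convex, and $\|x\|_1\le\rho(x)\le\|x\|_1+1$. Fix a smooth, convex, nondecreasing function $\chi$ that vanishes on $(-\infty,2]$ and satisfies $\chi(s)>s$ for $s\ge3$. For a symmetric positive definite matrix $R$ of operator norm less than $\gamma/6$, put
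$$f(x)=\frac1\alpha\sum_j\varphi(x_j)+\chi(\rho(x))+x^TRx-P(x).$$
Then $f$ is smooth and even, and $f(0)=0$. On $Y$,
$$f\le\frac\gamma3+0+\frac\gamma6-\frac{2\gamma}3=-\frac\gamma6.$$
If $f(x)\le0$, then $\chi(\|x\|_1)\le\|x\|_1$, and hence $\|x\|_1<3$.

For $x\ne0$, the linear map $R\mapsto2Rx$ from symmetric matrices to $\mathbb R^n$ is onto. By the parametric form of Sard's theorem, we can therefore choose $R$ so that all nonzero critical points of $f$ are nondegenerate.

*Step 2: the Hessian.* Fix $x$ with $f(x)\le0$. Let $q_h$ be the probability weights proportional to $\cosh(\beta\langle h,x\rangle)$, and put $Q=\sum_hq_hhh^T$. Differentiation gives
$$\nabla^2P=\beta\left(Q-\nabla P\,\nabla P^T\right)\preceq\beta Q.$$
Let $D$ be diagonal with $D_{jj}=(x_j^2+u^{-2})^{1/2}$. The two middle terms of $f$ are convex, so
$$\alpha D^{1/2}(\nabla^2f)D^{1/2}\succeq I-\alpha\beta D^{1/2}QD^{1/2}.$$
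Moreover,
$$\operatorname{tr}(D^{1/2}QD^{1/2})\le\sum_hq_h\sum_{j\in\operatorname{Supp}(h)}\Big(|x_j|+\frac1u\Big)\le4.$$
The positive semidefinite matrix $\alpha\beta D^{1/2}QD^{1/2}$ thus has at most $d:=\lfloor4\alpha\beta\rfloor$ eigenvalues greater than one. Hence $\nabla^2f(x)$ has at most $d$ negative eigenvalues.

*Step 3: the topology.* Choose a regular value $a\in(-\gamma/6,0)$ and let $Z=\{f\le a\}$. This set is compact and symmetric, contains $Y$, and avoids zero. The function $f$ descends to a Morse function on $(\mathbb R^n\setminus\{0\})/\{\pm1\}$. By Morse theory [15, §3], the compact sublevel set $Z/\{\pm1\}$ is homotopy equivalent to a CW complex with one cell for each of its critical points, of dimension equal to the index. This complex has dimension at most $d$.

The double cover $Z\to Z/\{\pm1\}$ is classified by a map into $\mathbb{RP}^\infty$. By cellular approximation, that map is homotopic to a map into $\mathbb{RP}^d$. The cover is therefore a pullback of $\mathbb S_2^d\to\mathbb{RP}^d$, which yields a continuous odd map $Z\to\mathbb S_2^d$. Hence $g(Y)\le d+1\le1+4\alpha\beta$. ∎

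### B. Bound in Terms of the Largest Shattered Set

Fix a sign complex $\Sigma$. For $W\subseteq[n]$, let $v(W)$ be the size of a largest shattered subset of $W$. An *$r$-sample from* $x\in\mathbb S_1^{n-1}$ is the random set $W=\{j_1,\dots,j_r\}$, where the $j_i$ are independent and $\mathbb P(j_i=j)=|x_j|$.

We use the following theorem of Haussler, Littlestone and Warmuth [16]. Let $\mathcal F\subseteq\{\pm1\}^W$ have VC dimension at most $d$, meaning that it does not realize all sign patterns on any $d+1$ coordinates. Join two members of $\mathcal F$ when they differ in exactly one coordinate. Then the resulting graph has an orientation in which every out-degree is at most $d$.

The next lemma is their prediction rule, applied to partially defined vectors as in [11].

**Lemma 4.** *There are vectors $h^\tau\in\{\pm1\}^n$, indexed by $\tau\in\Sigma$, with the following property. Let $x\in X(\Sigma)$ and let $W$ be an $r$-sample from $x$. Then some $\tau\in\Sigma$ with $\operatorname{Supp}(\tau)\subseteq\operatorname{Supp}(x)$ and $\|\tau\|_0\le r$ satisfies*
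$$\langle h^\tau,x\rangle\ge1-\frac2r\,\mathbb E\,v(W).$$

*Proof.* For each $W\subseteq[n]$, the members of $\Sigma$ with support $W$ form a family of VC dimension at most $v(W)$. Fix an orientation of its graph with out-degrees at most $v(W)$.

Let $h^\tau$ agree with $\tau$ on $\operatorname{Supp}(\tau)$. For any other $j$, consider the two extensions of $\tau$ to $\operatorname{Supp}(\tau)\cup\{j\}$.

- If exactly one lies in $\Sigma$, let $h^\tau_j$ be its $j$-th entry.
- If both do, they form an edge. Let $h^\tau_j$ be the $j$-th entry of its head.
- If neither does, let $h_j^\tau=1$.

Now draw the sample and put $\sigma=\operatorname{sgn}(x)$. Let $\tau_i$ be the projection of $\sigma$ onto $\{j_l:l\ne i\}$. Call $i$ an *error* if $h^{\tau_i}$ and $\sigma$ disagree at $j_i$. In that case $j_i$ occurs only once in the sample, and an edge in direction $j_i$ leaves the vertex $\Pr_W(\sigma)$. There are therefore at most $v(W)$ errors.

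By exchangeability, $r$ is an error with probability at most $\mathbb E\,v(W)/r$. Since $j_r$ is independent of $\tau_r$,
$$\mathbb E\langle h^{\tau_r},x\rangle=1-2\,\mathbb P(r\text{ is an error}).$$
Some value of $\tau_r$ does at least as well as the average. ∎

To count test vectors, give each sign vector $\tau$ supported in a set $U$ the weight $\theta^{\|\tau\|_0}$, where $0<\theta\le1$. The weights sum to $(1+2\theta)^{|U|}$, so
$$\#\{\tau:\operatorname{Supp}(\tau)\subseteq U,\ \|\tau\|_0\le r\}\le\theta^{-r}e^{2\theta|U|}.\tag{3}$$

**Theorem 1.** *Let $\Sigma$ be a sign complex on $[n]$ and let $k=\kappa(\operatorname{Sh}(\Sigma))$. Then*
$$g(X(\Sigma))\le578\,k\ln^2(3n/k).$$

*Proof.* Let $\mathcal H=\{h^\tau:\tau\in\Sigma,\ \|\tau\|_0\le4k\}$. By Lem. 4 with $r=4k$, every $x\in X(\Sigma)$ has $\langle h,x\rangle\ge1/2$ for some $h\in\mathcal H$. By (3) with $\theta=k/n$, we have $\ln(2|\mathcal H|)\le4k\ln(3n/k)$. Applying Lem. 3 and Prop. 2 with $w=k$, $u=n$ and $\gamma=1/2$ gives
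$$g(X(\Sigma))\le k+1+576\,k\ln^2(3n/k),$$
which implies the claim. ∎

### C. Bound in Terms of the Number of Shattered Sets

Counting the subsets of one large shattered set misses the true size of $\operatorname{Sh}(\Sigma)$ by a logarithmic factor in the exponent. To recover this factor, we cover the shattered sets by small *containers*, using a greedy fingerprint argument in the tradition of Kleitman and Winston [17]. Set $\varepsilon=2^{-14}$.

**Lemma 5.** *Suppose $|\operatorname{Sh}(\Sigma)|\le2^t$. Let $s>0$ and $r=16\lceil t/s\rceil$. There is a nonempty family $\mathcal C(s)$ of at most $2^t$ subsets of $[n]$, each of size at most $t2^s$, with the following property. If $x\in\mathbb S_1^{n-1}$ satisfies $\|x_U\|_1\le\varepsilon$ for all $U\in\mathcal C(s)$, then an $r$-sample $W$ from $x$ has $\mathbb E\,v(W)\le r/4$.*

*Proof.* Let $\nu(B)$ be the number of shattered sets containing $B$. For shattered $B$, define
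$$U(B)=\{j:\nu(B\cup\{j\})\ge2^{-s}\nu(B)\},$$
and let $\mathcal C(s)$ consist of these sets. A shattered set has at most $t$ elements, since all its subsets are shattered. Hence $\sum_j\nu(B\cup\{j\})\le t\,\nu(B)$, which gives $|U(B)|\le t2^s$.

Put $b=\lceil t/s\rceil$. We claim that every shattered $S$ has a subset $B$ with $|B|\le b$ and $S\subseteq U(B)$. Start with $B=\emptyset$, and add an element of $S\setminus U(B)$ to $B$ for as long as one exists. Each addition multiplies $\nu(B)$ by less than $2^{-s}$. Since $1\le\nu(B)\le2^t$ throughout, there are at most $b$ additions. This proves the claim.

Suppose now that $v(W)\ge2b$. By the claim, there are index sets $J\subseteq I\subseteq[r]$, with $|I|=2b$ and $|J|\le b$, such that $B=\{j_i:i\in J\}$ is shattered and $j_i\in U(B)$ for all $i\in I\setminus J$. For fixed $I$ and $J$, conditioning on $(j_i)_{i\in J}$ shows that this has probability at most $\varepsilon^b$. Therefore
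$$\mathbb P(v(W)\ge2b)\le\binom{16b}{2b}4^b\varepsilon^b\le(256e^2\varepsilon)^b\le\frac18.$$
It follows that $\mathbb E\,v(W)\le2b+r/8=r/4$. ∎

We apply this lemma at a decreasing sequence of scales. If a vector puts little mass on every container of the next scale, Lem. 4 supplies a test vector for it. Otherwise we pass to a smaller container. This weakens the correlation, but it also makes the test vectors sparser, and in Prop. 2 the gain outweighs the loss.

**Theorem 2.** *Let $\Sigma$ be a sign complex on $[n]$ and let $t=\lceil\log|\operatorname{Sh}(\Sigma)|\rceil$. Then*
$$g(X(\Sigma))\le C\,t\,\min\{\log(2n/t),\,t\}.$$

*Proof.* Delete the coordinates on which all members of $\Sigma$ vanish. This changes neither the genus nor $t$, and it does not increase the right-hand side. All singletons are now shattered, so $1\le t\le n<2^t$. Consequently $L:=\log(2n/t)$ satisfies $1\le L\le2t$, and it suffices to prove $g(X(\Sigma))\le CtL$.

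*Step 1: the scales.* Put $K=2\varepsilon^{-2}$ and $s_\ell=LK^{-\ell}$. Let $\ell_*$ be the least $\ell\ge0$ with $s_\ell\le1$, so that $K^{\ell_*}\le KL$. Define $\mathcal C_0=\{[n]\}$ and $\mathcal C_\ell=\mathcal C(s_\ell)$ for $1\le\ell\le\ell_*$. For each $0\le\ell\le\ell_*$, the family $\mathcal C_\ell$ has at most $2^t$ members, each of size at most $u_\ell:=t2^{s_\ell}$.

*Step 2: the test vectors.* For $\ell<\ell_*$, put $r_\ell=16\lceil t/s_{\ell+1}\rceil$ and
$$\mathcal H_\ell=\{\Pr\nolimits_U(h^\tau):U\in\mathcal C_\ell,\ \tau\in\Sigma,\ \operatorname{Supp}(\tau)\subseteq U,\ \|\tau\|_0\le r_\ell\}.$$
Since $t/s_{\ell+1}\ge Kt/L\ge1$, we have $r_\ell s_\ell\le32Kt$. By (3) with $\theta=2^{-s_\ell}$,
$$|\mathcal H_\ell|\le2^t\,2^{32Kt}e^{2t}.$$
Let $\mathcal H_{\ell_*}$ consist of all sign vectors whose support is a member of $\mathcal C_{\ell_*}$. Since $u_{\ell_*}\le2t$, there are at most $2^{3t}$ of them.

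Thus, for every $\ell\le\ell_*$, the vectors in $\mathcal H_\ell$ have at most $u_\ell$ nonzero entries, and
$$\ln(2|\mathcal H_\ell|)\le32Kt.\tag{4}$$

*Step 3: every point correlates with a test vector.* Let $x\in X(\Sigma)$. Choose the largest $\ell\le\ell_*$ for which some $U\in\mathcal C_\ell$ has $\|x_U\|_1\ge\varepsilon^\ell$. The value $\ell=0$ qualifies, so this is well defined. We claim that
$$\langle h,x\rangle\ge\varepsilon^\ell/2\quad\text{for some }h\in\mathcal H_\ell.\tag{5}$$

If $\ell=\ell_*$, take a sign vector with support $U$ that agrees with the nonzero signs of $x$ on $U$. If $\ell<\ell_*$, put
$$x'=\Pr\nolimits_U(x)/\|x_U\|_1\in X(\Sigma).$$
By the maximality of $\ell$, every $U'\in\mathcal C_{\ell+1}$ satisfies $\|x'_{U'}\|_1\le\varepsilon^{\ell+1}/\varepsilon^\ell=\varepsilon$. Lem. 5 and Lem. 4 now provide $\tau\in\Sigma$, supported in $U$, with $\|\tau\|_0\le r_\ell$ and $\langle h^\tau,x'\rangle\ge1/2$. Then $h=\Pr_U(h^\tau)$ satisfies (5).

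*Step 4: summation.* Let $Y_\ell$ be the set in Prop. 2 for $\mathcal H=\mathcal H_\ell$, $u=u_\ell$, $w=t$ and $\gamma=\varepsilon^\ell/2$. By (5), these sets cover $X_t(\Sigma)$. We have $\gamma^{-2}=4(K/2)^\ell$, together with
$$\ln(1+2u_\ell/t)\le2\max\{s_\ell,1\},\qquad K^\ell\max\{s_\ell,1\}\le KL.$$
Prop. 2 and (4) therefore give
$$g(Y_\ell)\le1+9216\,K^2\,tL\,2^{-\ell}.$$
Finally, $\ell_*+1\le K^{\ell_*}\le KL$. By Lem. 3, (G1) and (G2),
$$g(X(\Sigma))\le t+\sum_{\ell=0}^{\ell_*}g(Y_\ell)\le t+KL+18432\,K^2tL\le CtL.\qquad∎$$

**Corollary 1.** *If a sign complex $\Sigma$ on $[n]$ has $g(X(\Sigma))\ge m\ge1$, then*
$$\log|\operatorname{Sh}(\Sigma)|\ge c\,\frac m\lambda,\qquad\kappa(\operatorname{Sh}(\Sigma))\ge c\,\frac m{\lambda^2}.$$

*Proof.* The genus is at most $n$, so $\Lambda:=\log(2n/m)\ge1$. Suppose that $z\ge1$ satisfies $z\le C(\Lambda+\log z)^p$, where $p\in\{1,2\}$. Either $\log z\le\Lambda$, or $z\le C(2\log z)^p$ and $z$ is bounded by a constant. In both cases $z\le C'\Lambda^p$. This conclusion is trivial when $z<1$.

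Apply this with $z=m/k$ and $p=2$ in Thm. 1, and with $z=m/t$ and $p=1$ in Thm. 2. We obtain $k\ge cm/\Lambda^2$ and $t\ge cm/\Lambda$. In addition, $k\ge1$, and Thm. 2 gives $t\ge c\sqrt m$. Since $\log|\operatorname{Sh}(\Sigma)|\ge t/2$, both claims follow. ∎

## V. Application to Arbitrary Dictionaries

### A. Lower Bounds for the MASC

We now obtain the main recovery guarantee.

**Theorem 3.** *Every tie-free dictionary $\Phi\in\mathbb R^{m\times n}$ satisfies*
$$\log|\mathcal T_{\max}(\Phi)|\ge c\,\frac m\lambda,\qquad\kappa(\mathcal T_{\max}(\Phi))\ge c\,\frac m{\lambda^2}.$$
*For an arbitrary dictionary, the same bounds hold for $\overline{\mathcal T}(\Phi)$.*

*Proof.* The first statement follows from Prop. 1 and Cor. 1. For the second, Lem. 2(i) and (iii) give a tie-free $\Phi'$ with $\mathcal T_{\max}(\Phi')\subseteq\overline{\mathcal T}(\Phi')\subseteq\overline{\mathcal T}(\Phi)$. ∎

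**Remark 1.** If $n/m$ is bounded, a tie-free dictionary recovers every signal on some support of size proportional to $m$, however coherent or ill-conditioned it is. At the other extreme, it recovers all signals on at least $2^{c\sqrt m}$ supports, however many columns it has. By Lem. 2(i), any dictionary becomes tie-free after an arbitrarily small random rescaling of its columns.

### B. Dictionaries with the Smallest MASC

To prove sharpness, we need dictionaries of rank $d$ with few columns that recover no pair. The polytopes of Adiprasito, Avvakumov and Karasev [18] have this property with $2^{O(\sqrt d\log d)}$ vertices, which is too many to match Thm. 3. We use the Minkowski sum of a Hanner polytope and its polar, built by the alternating recursion of [10].

Define finite sets $\mathcal A_d,\mathcal B_d\subset\mathbb R^d$ as follows. Let $\mathcal A_1=\mathcal B_1=\{\pm1\}$. For $d\ge2$, put $d'=\lceil d/2\rceil$, $d''=\lfloor d/2\rfloor$, and
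$$\mathcal A_d=\mathcal B_{d'}\times\mathcal B_{d''},\qquad\mathcal B_d=(\mathcal A_{d'}\times\{0\})\cup(\{0\}\times\mathcal A_{d''}).$$
By induction, both sets are symmetric and span $\mathbb R^d$.

**Lemma 6.** *(i) We have $|\mathcal A_d||\mathcal B_d|\le2^{10\sqrt d-3}$.*

*(ii) Let $y\ne0$. If $a$ maximizes $\langle y,\cdot\rangle$ over $\mathcal A_d$ and $b$ maximizes it over $\mathcal B_d$, then $\langle a,b\rangle=1$.*

*Proof.* (i) Let $\alpha_i$ and $\beta_i$ be the maxima of $\log|\mathcal A_d|$ and $\log|\mathcal B_d|$ over $d\le2^i$. Then $\alpha_0=\beta_0=1$, $\alpha_{i+1}\le2\beta_i$ and $\beta_{i+1}\le\alpha_i+1$. Induction gives
$$\alpha_{2i}\le3\cdot2^i-2,\qquad\beta_{2i}\le2\cdot2^i-1.$$
The least $i\ge0$ with $d\le4^i$ has $2^i<2\sqrt d$, which proves (i).

(ii) The case $d=1$ is clear. For $d\ge2$, write $y=(y',y'')$ and $a=(b',b'')$. Suppose $b=(a',0)$; the other case is symmetric. Since $\mathcal B_d$ is symmetric and spanning, $\langle y,b\rangle>0$, so $y'\ne0$. The vectors $a'$ and $b'$ maximize $\langle y',\cdot\rangle$ over $\mathcal A_{d'}$ and $\mathcal B_{d'}$, respectively. By induction, $\langle a,b\rangle=\langle b',a'\rangle=1$. ∎

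Let $\Psi_d$ be the matrix with one column $a+b$ for each pair $(a,b)\in\mathcal A_d\times\mathcal B_d$.

**Proposition 3.** *The matrix $\Psi_d$ has rank $d$, and $\overline{\mathcal T}(\Psi_d)$ contains no set of size two.*

*Proof.* The column space contains $2a=(a+b)+(a-b)$ for all $a\in\mathcal A_d$, so the rank is $d$.

Suppose that the columns indexed by $(a,b)$ and $(\hat a,\hat b)$ form a member of $\overline{\mathcal T}(\Psi_d)$ of size two. Let $\sigma\in\{\pm1\}$. By Lem. 1 and (2), there is a vector $y$ such that
$$\langle y,a+b\rangle=\langle y,\sigma\hat a+\sigma\hat b\rangle=1=\max_{\mathcal A_d}\langle y,\cdot\rangle+\max_{\mathcal B_d}\langle y,\cdot\rangle.$$
Hence $a$ is a maximizer over $\mathcal A_d$, and $\sigma\hat b$ is a maximizer over $\mathcal B_d$. Lem. 6(ii) gives $\langle a,\sigma\hat b\rangle=1$. This cannot hold for both values of $\sigma$. ∎

**Example 2.** For $d=2$, the convex hull of the columns is the octagon with vertices $(\pm2,\pm1)$ and $(\pm1,\pm2)$. A recoverable pair would require a vertex adjacent to two antipodal vertices, and an octagon has no such vertex.

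**Theorem 4.** *For all $1\le m\le n$, there is a nonempty open set of dictionaries $\Phi\in\mathbb R^{m\times n}$ satisfying*
$$\log|\overline{\mathcal T}(\Phi)|\le C\,\frac m\lambda,\qquad\kappa(\overline{\mathcal T}(\Phi))\le C\,\frac m{\lambda^2}.$$
*Consequently, with minima taken over tie-free dictionaries,*
$$\min_\Phi\ \log|\mathcal T_{\max}(\Phi)|=\Theta\Big(\frac m\lambda\Big),\qquad\min_\Phi\ \kappa(\mathcal T_{\max}(\Phi))=\Theta\Big(\frac m{\lambda^2}\Big).$$

*Proof.* Let $\Lambda=\log(2n/m)$. Every dictionary has $\log|\overline{\mathcal T}(\Phi)|\le n$. It also has $\kappa(\overline{\mathcal T}(\Phi))\le m$, because the columns of any member are linearly independent. These bounds suffice when $\Lambda<11$.

Otherwise put
$$d=\min\big\{m,\ \lfloor(\Lambda-1)^2/100\rfloor\big\}\ge1.$$
Then $2^{10\sqrt d}\le n/m$ and $d\ge\lambda^2/242$. Write $m=d_1+\dots+d_p$, where $p=\lceil m/d\rceil\le2m/d$ and $1\le d_i\le d$. The block diagonal matrix with blocks $\Psi_{d_i}$ has rank $m$ and at most $p2^{10\sqrt d}\le n$ columns. Append zero columns to obtain $\Phi\in\mathbb R^{m\times n}$.

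A member of $\overline{\mathcal T}(\Phi)$ contains no zero column. By Prop. 3, it contains at most one column from each block, since null vectors of a block extend by zero. Hence
$$\kappa(\overline{\mathcal T}(\Phi))\le p\le\frac{484\,m}{\lambda^2},\qquad\log|\overline{\mathcal T}(\Phi)|\le10p\sqrt d\le\frac{320\,m}\lambda.$$
By Lem. 2(iii), these bounds hold in a neighborhood of $\Phi$. That neighborhood contains tie-free dictionaries by Lem. 2(i). The last assertion now follows from Thm. 3. ∎

## VI. Application to Polytopes and Sections of the Cube

The preceding results give selection theorems with no distortion.

**Corollary 2.** *For all $1\le m\le n$, there is an integer $k\ge cm/\lambda^2$ for which the following hold.*

*(i) If the unit ball of an $m$-dimensional real normed space has at most $2n$ vertices, then some $k$ of them, say $v_1,\dots,v_k$, satisfy*
$$\Big\|\sum_{i=1}^k a_iv_i\Big\|=\sum_{i=1}^k|a_i|\qquad\text{for all }a\in\mathbb R^k.$$

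*(ii) For every $m$-dimensional subspace $\mathcal V\subseteq\mathbb R^n$, the projection of $\mathcal V\cap[-1,1]^n$ onto some $k$ coordinates is the entire cube $[-1,1]^k$.*

*(iii) Every triangulation of the $(m-1)$-sphere with $2n$ vertices and a fixed-point-free simplicial involution contains the boundary of the $k$-dimensional cross-polytope as an invariant subcomplex.*

*In (i) and (ii), the order of $k$ cannot be improved.*

*Proof.* For (i), let $\Phi$ have one column for each antipodal pair of vertices, padded with zero columns. The norm of $\Phi\bar x$ is then the optimal value of (1). By Lem. 1, a set of columns has the stated property exactly when it belongs to $\overline{\mathcal T}(\Phi)$.

For (ii), let $\mathcal V$ be the row space of $\Phi$. The projection onto $S$ is convex, so it is the entire cube exactly when it contains every vertex of the cube. By (2) and Lem. 1, this again means $S\in\overline{\mathcal T}(\Phi)$. Both statements and their sharpness follow from Thms. 3 and 4.

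For (iii), label the vertex orbits $\pm1,\dots,\pm n$. No edge joins the two vertices of an orbit, since its midpoint would be fixed. The simplices therefore form a sign complex $\Sigma$ whose realization is the given sphere. An $(m-2)$-connected space with a free involution receives an equivariant map from $\mathbb S_2^{m-1}$ [19, §5.3], so $g(X(\Sigma))\ge m$. Cor. 1 provides a shattered set of size $k$, and its sign vectors span the required subcomplex. ∎

## VII. Conclusion

We determined, up to absolute constants, how much recovery the dimensions of a dictionary guarantee by themselves. In the absence of ties, the smallest possible MASC has $2^{\Theta(m/\lambda)}$ members, and the smallest possible size of its largest member is $\Theta(m/\lambda^2)$. The lower bounds use only that the $\ell_1$-minimizer is an odd continuous function of the measurements and that optimality is determined by signs.

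Our proofs establish that these supports exist, and we have not optimized the constants. It remains open whether a support of the guaranteed size can be found in polynomial time, and whether the same bounds hold for complex signals.

## References

[1] M. D. Kaba, M. Zhao, R. Vidal, D. P. Robinson, and E. Mallada, "What is the largest sparsity pattern that can be recovered by 1-norm minimization?" arXiv:1910.05652, 2019.

[2] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[3] J. A. Tropp, "On the conditioning of random subdictionaries," *Appl. Comput. Harmon. Anal.*, vol. 25, 2008.

[4] Z. Chen, Y. Zhang, Y. Ji, Z. Dong, and W. Liu, "A linear sparsity guarantee on random supports for subsampled unitary matrices," arXiv:2612.01557, 2026.

[5] A. Frank, "Conservative weightings and ear-decompositions of graphs," *Combinatorica*, vol. 13, 1993.

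[6] S. S. Khan, M. Mim, and M. I. Ostrovskii, "Isometric copies of $\ell_\infty^n$ and $\ell_1^n$ in transportation cost spaces on finite metric spaces," in *The Mathematical Legacy of Victor Lomonosov*. De Gruyter, 2020.

[7] J. Elton, "Sign-embeddings of $\ell_1^n$," *Trans. Amer. Math. Soc.*, vol. 279, 1983.

[8] M. Rudelson and R. Vershynin, "Combinatorics of random processes and sections of convex bodies," *Ann. of Math.*, vol. 164, 2006.

[9] F. Frick, K. Hosseini, E. Myzelev, A. Narnapatti, and A. Vasileuski, "Superpolynomial lower bounds for vertex numbers of real projective space triangulations via a topological Figiel–Lindenstrauss–Milman theorem," arXiv:2609.10402, 2026.

[10] T. Figiel, J. Lindenstrauss, and V. D. Milman, "The dimension of almost spherical sections of convex bodies," *Acta Math.*, vol. 139, 1977.

[11] N. Alon, S. Hanneke, R. Holzman, and S. Moran, "A theory of PAC learnability of partial concept classes," in *Proc. IEEE FOCS*, 2021.

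[12] P. H. Rabinowitz, *Minimax Methods in Critical Point Theory with Applications to Differential Equations*. Amer. Math. Soc., 1986.

[13] A. Pajor, *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann, 1985.

[14] U. Ghai, E. Hazan, and Y. Singer, "Exponentiated gradient meets gradient descent," in *Proc. Algorithmic Learning Theory*, 2020.

[15] J. Milnor, *Morse Theory*. Princeton Univ. Press, 1963.

[16] D. Haussler, N. Littlestone, and M. K. Warmuth, "Predicting $\{0,1\}$-functions on randomly drawn points," *Inform. and Comput.*, vol. 115, 1994.

[17] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Math.*, vol. 41, 1982.

[18] K. Adiprasito, S. Avvakumov, and R. Karasev, "A subexponential size triangulation of $\mathbb{RP}^n$," *Combinatorica*, vol. 42, 2022.

[19] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.
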